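# What Is a Frozen Denoiser Worth? Approximate Degree Determines the Gain from Composed Fine-Tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

Composed fine-tuning (Xie et al., 2020) trains a base predictor through a frozen denoiser that makes its outputs valid. We ask which property of the denoiser determines how much this can help. For two-layer ReLU networks, the answer is its approximate degree. Let $E_j$ be the best uniform error with which polynomials of degree $j$ approximate the denoiser. If $E_D<\epsilon<E_{D-1}$, then replacing a base predictor of norm $B$ and the denoiser by a single network, to accuracy $\epsilon$, takes norm $B^D$ in the worst case, up to logarithmic factors. We also compute the worst-case learning curves. Given $B^{2\alpha}$ examples, with $1\le j<\alpha<j+1$, the error of composed fine-tuning tends to zero, while the mean squared error of standard fine-tuning tends to exactly $E_j^2$. Applying a rounding denoiser only at test time gives a limiting error rate of exactly $(E_j/(1-E_j))^2$, which can be arbitrarily close to one. For a staircase with $N$ steps and gaps $\delta$, the known gain is a factor of order $N/\delta$. With high-dimensional inputs, it becomes an exponent of order $(N/\delta)\log(1/\epsilon)$.

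## 1 Introduction

In many prediction problems only some outputs are acceptable: a count must be an integer, and a program must compile. A denoiser that repairs invalid outputs can be pre-trained without labeled data. Xie et al. (2020) proposed to freeze such a denoiser and train a base predictor through it. In their experiments, this beats standard fine-tuning, even when the standard model may use the denoiser at test time.

Their theory studies two-layer ReLU networks with a one-dimensional input. Its main example is a staircase with $N$ steps separated by gaps of width $\delta$, where rounding reduces the required norm by a factor of about $N/\delta$. The analysis concerns a family of target functions, uses norm as a proxy for sample size, and leaves discrete high-dimensional inputs open. It also cannot separate training through a denoiser from applying it at test time, since both produce the same class of functions.

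A pre-trained denoiser is meant to be reused on tasks that are not known in advance. This suggests fixing the denoiser and letting the task vary. *How much can a given denoiser save, and can this be read off from the denoiser alone?*

In this paper, we first show that the savings in norm are governed by polynomial approximation of the denoiser (Section 3). If degree $D$ is needed at the desired accuracy, then removing the denoiser raises the norm from $B$ to $B^D$, up to logarithms. The upper bound holds for all tasks in all input dimensions. The lower bound holds on explicit tasks with binary inputs.

We then pass from norms to samples (Section 4). Composed fine-tuning needs $O(B^2)$ examples. On the hardest tasks, standard fine-tuning replaces the denoiser by a polynomial, and each additional degree costs a factor of $B^2$ in sample size.

Finally, we find the exact worst-case error rate of rounding at test time (Section 5). For a ten-step staircase with $\delta=0.01$, this rate tends to about 96% with $B^{37}$ examples. The error rate of composed fine-tuning tends to zero with $B^{3}$ examples.

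## 2 Setup

**Denoisers.** A denoiser is a measurable map $\Pi:\mathbb R^k\to\mathbb R^k$ with a *working region* $K\subset\mathbb R^k$, the set of outputs it is trusted to repair. We assume that $K$ is nonempty, compact and the closure of its interior, and that $\Pi$ is continuous at every point of $K$.

For projection onto a discrete valid set, continuity says that $K$ avoids ties. Some such margin is needed: if $\Pi$ rounds to $\{0,1\}$, shrinking a base predictor toward $1/2$ sends its norm to zero without changing any prediction.

**Approximate degree.** Let $\mathcal P_j$ be the polynomial maps $\mathbb R^k\to\mathbb R^k$ of degree at most $j$, and let $|\cdot|$ be the Euclidean norm. Put
$$E_j=\min_{p\in\mathcal P_j}\max_{t\in K}|\Pi(t)-p(t)|.$$
These numbers decrease to zero. The $\epsilon$-approximate degree is the least $j$ with $E_j\le\epsilon$.

**Networks.** The input space $\mathcal X$ is a subset of the unit ball of $\mathbb R^d$. A network is a finite sum $f(x)=a_0+\sum_{l\ge1} a_l[w_l\cdot x+b_l]_+$ with $a_l\in\mathbb R^k$. As in Savarese et al. (2019) and Xie et al. (2020), its norm is
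$$\|f\|=\inf\tfrac12\sum_{l\ge1}(|a_l|^2+|w_l|^2)=\inf\sum_{l\ge1}|a_l||w_l|,$$
where the infimum is over networks equal to $f$ on $\mathcal X$. This is a seminorm that vanishes on constants.

**Tasks.** A task consists of a dimension $d$, an input space $\mathcal X$, a distribution $P$ on it, and a base network $g$ with $g(\mathcal X)\subset K$. The label of $x$ is $y=\Pi(g(x))$. We write $\mathcal T_B$ for the tasks with $\|g\|\le B$. Let $L(f)=\mathbb E_P|f(x)-y|^2$, and let $\hat L(f)$ be the corresponding average over $n$ independent examples $(x_i,y_i)$.

**Standard and composed fine-tuning.** Standard fine-tuning returns a minimizer $\hat f_\lambda$ of $\hat L(f)+\lambda\|f\|$, which is least squares with weight decay. For $\lambda=0$ it returns a minimum-norm interpolant. With a test-time denoiser, the prediction is $\Pi\circ\hat f_\lambda$.

Composed fine-tuning predicts with $\Pi\circ\hat f_{\rm base}$, where
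$$\hat f_{\rm base}\in\arg\min\{\|f\|: f(x_i)\in K,\ \Pi(f(x_i))=y_i\text{ for all }i\}.$$
Minimizers exist by compactness and Carathéodory's theorem, and our results hold for any choice among them. As in the theory of Xie et al., optimization and initialization are not modeled.

Constants $c,C>0$ may depend on the denoiser and on fixed parameters such as $\epsilon$ and $\alpha$. They never depend on $B$, $n$ or $d$.

## 3 Approximate degree governs the savings in norm

### 3.1 Motivating example

The *staircase denoiser* rounds to the nearest integer and has working region
$$K=\bigcup_{i=1}^N\Big[i-\frac{1-\delta}2,\ i+\frac{1-\delta}2\Big],\qquad N\ge2,\quad 0<\delta\le\tfrac12 .$$
With one-dimensional inputs, it saves at most a factor $O(N/\delta)$ on every task (Appendix D.3).

Higher dimensions allow a different mechanism. Let $z_1,z_2,z_3\in\{0,1\}$ depend on disjoint parts of the input, and suppose each has norm $B$. Their average has norm at most $B$. Rounding it gives
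$$z_1z_2+z_1z_3+z_2z_3-2z_1z_2z_3 .$$
Thus the denoiser multiplies features at no cost. If a two-layer network must pay the product of their norms to do the same, then removing the denoiser costs $B^3$. The exponent is the degree needed to interpolate rounding at $0,\frac13,\frac23,1$.

### 3.2 Analysis for general denoisers

Define the worst-case cost of doing without the denoiser by
$$\mathrm{Cost}_\epsilon(B)=\sup_{\mathcal T_B}\ \inf\Big\{\|f\|:\sup_{x\in\mathcal X}|f(x)-\Pi(g(x))|\le\epsilon\Big\}.$$

**Theorem 1.** *Let $D\ge1$ and $E_D<\epsilon<E_{D-1}$. For all sufficiently large $B$,*
$$c\,\frac{B^D}{(\log B)^{2D}}\ \le\ \mathrm{Cost}_\epsilon(B)\ \le\ C\,B^D\log B .$$
*The lower bound holds for rescaled binary inputs of length $O(\log B)$.*

The proof is in Appendix A. The theorem determines the exponent for every denoiser and all but countably many $\epsilon\in(0,E_0)$. The lower bound constructs features whose costs multiply. The upper bound shows that multiplication accounts for all the savings. Its main step is that a product of finitely many neurons can be approximated to accuracy $\eta$ with norm $O(\log(1/\eta))$.

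**Proposition 1.** *For the staircase denoiser and all $j\ge1$, with absolute constants,*
$$c\,e^{-Cj\delta/N}\le E_j\le C\,e^{-cj\delta/N},\qquad \frac{1-\delta}2-\frac{Cj\delta}N\le E_j\le\frac{1-\delta}2 .$$
*The last inequality is an equality for $j\le2N-2$. For $\epsilon\le1/8$, the $\epsilon$-approximate degree is $\Theta((N/\delta)\log(1/\epsilon))$.*

The proof is in Appendix D.

**Validity does not measure the gain.** The following three denoisers always return valid outputs, yet their exponents differ:

- Projection onto an affine subspace has degree at most one.
- Projection of $[-1,1]$ onto the nonnegative reals has degree $\Theta(1/\epsilon)$, by Bernstein's theorem on approximating $|t|$.
- Rounding has a degree that grows without bound with the number of steps.

## 4 Standard fine-tuning learns a polynomial in place of the denoiser

For the next two theorems, fix an integer $j\ge1$ and a real number $\alpha\in(j,j+1)$. Let $B\to\infty$ and set
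$$n=\lceil B^{2\alpha}\rceil,\qquad \lambda_n=n^{-1/2}\log^2n .$$

**Theorem 2.** *For every denoiser, the following hold.*

*(a) Standard fine-tuning satisfies*
$$\lim_{B\to\infty}\sup_{\mathcal T_B}\mathbb E\,L(\hat f_{\lambda_n})=\lim_{B\to\infty}\sup_{\mathcal T_B}\mathbb E\inf_{\lambda\ge0}L(\hat f_\lambda)=E_j^2 .$$

*(b) For every $\zeta>0$, composed fine-tuning satisfies*
$$\sup_{\mathcal T_B}\Pr\big(|\Pi(\hat f_{\rm base}(x))-y|>\zeta\big)\le C_\zeta\,B/\sqrt n ,$$
*where the probability is over the sample and a test input. This bound holds for all $B,n\ge1$.*

The proof is in Appendix B. Part (b) is a routine margin bound, included for comparison.

Part (a) says that the worst-case learning curve is flat between consecutive integers $\alpha$, even if an oracle tunes the weight decay. If $D\ge2$ and $E_D<\epsilon<E_{D-1}$, the threshold for reaching mean squared error $\epsilon^2$ is $\alpha=D$. Removing the denoiser therefore raises the sample size from $B^2$ to its $D$-th power.

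The proof also identifies what is learned. On the hard tasks, $\hat f_{\lambda_n}-p\circ g\to0$ in mean square, where $p\in\mathcal P_j$ is the least-squares fit to $\Pi$ under the distribution of $g(x)$.

## 5 A test-time denoiser does not close the gap

A large squared error need not cause mistakes after denoising. Indeed, $g$ itself may have large squared error, although $\Pi\circ g$ is always right. To study test-time denoising, let
$$\mathrm{err}(f)=P\big(\Pi(f(x))\ne y\big).$$

**Theorem 3.** *Let $k=1$, and let $\Pi$ round to the nearest integer and be nonconstant on $K$.*

*(a) We have*
$$\lim_{B\to\infty}\sup_{\mathcal T_B}\mathbb E\,\mathrm{err}(\hat f_{\lambda_n})=\Big(\frac{E_j}{1-E_j}\Big)^2 .$$
*The lower bound also holds for any rule for choosing $\lambda$ whose expected squared error is at most that of $\lambda_n$ plus $o(1)$, uniformly over tasks.*

*(b) For all sufficiently large $B$,*
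$$\sup_{\mathcal T_B}\mathbb E\inf_{\lambda\ge0}\mathrm{err}(\hat f_\lambda)\ge c\,(\log B)^{-15}.$$

The proof is in Appendix C. For the staircase with $j\le2N-2$, the limit in (a) is $((1-\delta)/(1+\delta))^2$. By Proposition 1, pushing it below a small $\epsilon$ still takes $\alpha=\Theta((N/\delta)\log(1/\epsilon))$.

The hard tasks in (a) contain a spurious feature, computed from input bits on which the target does not depend. Least squares uses this feature because it lowers the squared error. In doing so, it moves many predictions just across a rounding boundary.

Part (b) allows the weight decay to be tuned for accuracy after rounding. The error then falls at most polylogarithmically in $B$, whatever polynomial sample size is used. In contrast, Theorem 2(b) gives composed fine-tuning an error rate of $O(B^{1-\alpha})$.

## 6 Related work and discussion

**Depth separation.** Compositions can be much more expensive for two-layer networks than their parts (Lee et al., 2017). The closest lower bound is due to Daniely (2017), who treats functions of an inner product on spheres through their $L^2$ distance from polynomials. Parkinson et al. (2024) turn this into an exponential separation in norm and sample size, using an outer function that changes with the dimension. We use their idea that a cheap interpolant bounds the norm along the whole regularization path. Ardeshir et al. (2023) give a related lower bound for parities, and Maiale (2026) separates depths for Hölder classes in fixed dimension. Our results fix an arbitrary outer map, take the worst case over inner networks, and determine the exponent and the limiting errors.

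**Upper bounds for compositions.** Approximating the outer function by a polynomial and expanding is an established technique. Venturi et al. (2022) use it to bound width, and Marwah et al. (2023) bound spectral Barron norms of polynomials in band-limited functions. Both rely on the fact that a product of exponentials is an exponential, as does the classical theory of functions operating on Fourier transforms (Helson et al., 1959). ReLU neurons lack this property, and Lemma 4 replaces it at the cost of one logarithm. Its proof uses the Fourier slicing familiar from ridgelet and Radon analyses of networks (Candès, 1999; Ongie et al., 2020).

**Lifting.** Composing a function with independent blocks of low discrepancy, so that its approximate degree becomes a norm lower bound, is the method of Sherstov (2011) and Shi and Zhu (2009). We combine it with the symmetrization of Minsky and Papert (1969) and with Rudin–Shapiro signs (Rudin, 1959). For these blocks the norm is nearly the reciprocal of the discrepancy, which makes the exponent exact.

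**Learning curves and output constraints.** Ghorbani et al. (2021) show that kernel methods learn polynomials in the input, one degree at a time. Here both layers are trained, and the polynomials are in the output of the base network. Blondel (2019) studies consistent losses that use projections during training. We know of no earlier exact comparison of training-time and test-time denoising.

**Limitations.** Our results are worst-case and asymptotic, and their constants can grow quickly with the degree. The hard input spaces are subsets of the cube chosen so that $g(x)\in K$, much as the original staircase omits its gaps. We do not analyze likelihood training of sequence models or denoisers that grow with $B$.

## 7 Conclusion

For two-layer ReLU networks, the sequence $E_0,E_1,\dots$ determines the largest savings in norm that a frozen denoiser can give and the worst-case learning curve without it. For rounding, it also determines the worst-case error of using the denoiser only at test time. This sequence depends on the denoiser and its working region alone, so it is fixed before any downstream data are seen.

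## A Proof of Theorem 1

A *unit neuron* is $[w\cdot x+b]_+$ with $|w|=1$ and $|b|\le1$. On the unit ball, any network can be written with unit neurons at no extra cost. After rescaling, a neuron with $b<-1$ vanishes, and one with $b>1$ differs by a constant from the neuron with $b=1$.

The pre-activation of a unit neuron lies in $[-2,2]$. On that interval the ReLU agrees with the tent function
$$T(z)=[2-|z-2|]_+ .$$
Here $T''$ is a finite measure, and the Fourier transform $\widehat T(\xi)=\int T(z)e^{-i\xi z}dz$ is integrable.

Let $\mathcal N(M)$ be the uniform closure, on the unit ball, of the scalar networks with $\sum|a_l||w_l|\le M$. Suppose $G'$ has bounded variation on $I=[b-|w|,b+|w|]$. Taylor's formula at the left endpoint of $I$ writes $G$ as a constant plus an integral of ReLUs, and gives
$$G(w\cdot x+b)\in\mathcal N\Big(|w|\big(\sup_I|G'|+\mathrm{Var}_I\,G'\big)\Big).\tag{1}$$
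If $\mathcal X$ is finite, members of $\mathcal N(M)$ have norm at most $M$ on $\mathcal X$, because finite-dimensional subspaces are closed and seminorms on them are continuous.

### A.1 The hard tasks

**Lemma 1.** *Let $j\ge0$. There are numbers $E\le E_j$, arbitrarily close to $E_j$, with the following property. For some probability measure $\mu_0$ with finite support $S_0\subset K\cap\mathbb Q^k$ and some $p\in\mathcal P_j$, we have $|\Pi-p|=E$ on $S_0$, and $\Pi-p$ is orthogonal to $\mathcal P_j$ in $L^2(\mu_0)$.*

*Proof.* Take increasing finite sets of rational points whose union is dense in $K$. Choose the first so that no nonzero member of $\mathcal P_j$ vanishes on it. The best uniform approximants to $\Pi$ on these sets then form a bounded sequence in $\mathcal P_j$. Passing to a convergent subsequence shows that their errors tend to $E_j$.

Fix one of the sets, with best approximant $p$ and error $E$. The minimax theorem gives a probability measure $\mu_0$ on it with $\min_{p'\in\mathcal P_j}\int|\Pi-p'|^2d\mu_0=E^2$. Since $|\Pi-p|\le E$ on the set, $p$ attains this minimum and $|\Pi-p|=E$ on the support. ∎

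We identify a string $v\in\{0,1\}^d$ with the input $x=v/\sqrt d$.

**Lemma 2.** *Let $F:\{0,1\}^r\to\mathbb R^k$ be a function of $r$ of the $d$ input bits. Then $\|F\|\le Cd^2\big(\sum_{v\in\{0,1\}^r}|F(v)|^2\big)^{1/2}$.*

*Proof.* Each parity equals $\cos(w\cdot x)$ with $|w|\le\pi d$, so it has norm at most $Cd^2$ by (1). Expand $F$ in its $2^r$ parities. By Cauchy–Schwarz and Parseval's identity, the lengths of the coefficients sum to at most $(\sum_v|F(v)|^2)^{1/2}$. ∎

**Blocks.** For a block $v\in\{0,1\}^r$ with $r\ge3$, let $h(v)=(-1)^{v_1v_2+v_2v_3+\dots+v_{r-1}v_r}$. For $\omega\in\mathbb R^r$,
$$\sum_vh(v)e^{i\omega\cdot v}=\mathbf 1^\top Z_1HZ_2H\cdots HZ_r\mathbf 1,\qquad Z_a=\begin{pmatrix}1&0\\0&e^{i\omega_a}\end{pmatrix},\quad H=\begin{pmatrix}1&1\\1&-1\end{pmatrix}.$$
The matrices $Z_a$ and $H/\sqrt2$ are unitary. For uniform $v$, it follows that $|\mathbb E\,h(v)e^{i\omega\cdot v}|\le\eta:=2^{(1-r)/2}\le\frac12$ for all $\omega$, including $\omega=0$.

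For $\sigma=\pm1$, the conditional mean of $e^{i\omega\cdot v}$ given $h=\sigma$ is $\mathbb E[(1+\sigma h)e^{i\omega\cdot v}]/(1+\sigma\mathbb Eh)$. This differs from the unconditional mean by at most $2\eta/(1-\eta)\le4\eta$. Hence
$$\mathbb E[e^{i\omega\cdot v}\mid h(v)=\sigma]=A(\omega)+\sigma\beta(\omega),\qquad |A|\le1,\quad|\beta|\le6\cdot2^{-r/2}.\tag{2}$$

**Construction.** Fix $j\ge0$ and a finite set $S\subset K\times\mathbb R$ of rational *states* $s=(t,u)$. Let $\mu$ be a distribution with support $S$. Constants below may depend on $S$ and $j$, but not on $\mu$.

Choose a positive integer $R$ bounding all coordinates of all states in absolute value. Choose $m$ so that each such coordinate is $R/m$ times a sum of $m$ signs.

The input has $k$ main groups, each made of $m$ blocks of length $\ell$. It also has one auxiliary group, numbered $0$, made of $m$ blocks of length $j\ell$. For $a=0,\dots,k$, set
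$$g_a(x)=\frac Rm\sum_{\text{blocks }v\text{ in group }a}h(v).$$
When $j=0$, we omit the auxiliary group, put $g_0=0$, and use only states with $u=0$.

Let $g=(g_1,\dots,g_k)$, $s(x)=(g(x),g_0(x))$ and $\mathcal X=\{x:s(x)\in S\}$. Let $P_s$ be uniform on the nonempty set $\{x:s(x)=s\}$, and let $P=\sum_s\mu(s)P_s$.

Lemma 2 gives $\|g\|\le C_0\ell^22^{\ell/2}$ and $\|g_0\|\le C_0\ell^22^{j\ell/2}$. Take the largest $\ell$ with $C_0\ell^22^{\ell/2}\le B$. The task then belongs to $\mathcal T_B$, and
$$d\le C\log B,\qquad 2^{-\ell/2}\le C\frac{\log^2B}B,\qquad\|g_0\|\le CB^j .\tag{3}$$

### A.2 Lower bound

Let $\mathcal Q_j$ be the space of maps $(t,u)\mapsto p(t)+ua$, with $p\in\mathcal P_j$ and $a\in\mathbb R^k$.

**Lemma 3.** *On a hard task, for every network $f$ there is a $q\in\mathcal Q_j$ with*
$$\max_{s\in S}|\mathbb E_{P_s}f-q(s)|\le C\|f\|\Big(\frac{\log^2B}B\Big)^{j+1}.$$

*Proof.* Let $h_\nu$ be the value of $h$ on block $\nu$. Under $P_s$ the groups are independent, and in each group the signs $h_\nu$ are uniformly arranged subject to their sum. Given the signs, the blocks are independent and uniform on the corresponding level sets of $h$. By (2), for any frequency $\omega$,
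$$\mathbb E_{P_s}e^{i\omega\cdot x}=\mathbb E_{P_s}\prod_\nu(A_\nu+h_\nu\beta_\nu)=\sum_I\Big(\prod_{\nu\notin I}A_\nu\prod_{\nu\in I}\beta_\nu\Big)\,\mathbb E_{P_s}\prod_{\nu\in I}h_\nu ,$$
where $A_\nu$ and $\beta_\nu$ do not depend on $s$.

The sets $I$ whose blocks have total length at least $(j+1)\ell$ contribute at most $C2^{-(j+1)\ell/2}$. Every other $I$ is a single auxiliary block or a set of at most $j$ main blocks.

In the first case, the last expectation is $u/R$. In the second, it is a polynomial in $t$ of degree at most $j$. To see this, note that group $a$ has $\kappa=m(1+t_a/R)/2$ positive signs. The probability that $r$ specified signs in it are positive is $\binom\kappa r/\binom mr$, which has degree $r$ in $t_a$.

A unit neuron equals $\frac1{2\pi}\int\widehat T(\xi)e^{i\xi(w\cdot x+b)}d\xi$. Integrating and taking real parts therefore shows that its conditional mean is within $C2^{-(j+1)\ell/2}$ of a scalar function of the required form. Sum over the neurons of a representation of $f$. The distance from $s\mapsto\mathbb E_{P_s}f$ to $\mathcal Q_j$ is then at most $C2^{-(j+1)\ell/2}\sum|a_l|$. Take the infimum over representations and use (3). ∎

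To prove the lower bound of Theorem 1, apply Lemma 1 with $j=D-1$ and $E>\epsilon$. Build the hard task with $S=S_0\times\{0\}$. If $f$ is uniformly within $\epsilon$ of $\Pi\circ g$, then $\mathbb E_{P_{(t,0)}}f$ is within $\epsilon$ of $\Pi(t)$. By the orthogonality in Lemma 1, every member of $\mathcal P_j$ has error at least $E$ somewhere on $S_0$. Lemma 3 now gives
$$E\le\epsilon+C\|f\|(\log^2B/B)^D,$$
as required.

### A.3 Upper bound

**Lemma 4.** *Let $0<\eta\le\frac12$. On the unit ball in any dimension, a product of $D$ unit neurons is uniformly within $\eta$ of a network of norm at most $C_D\log(1/\eta)$.*

*Proof.* The case $D=1$ is trivial, so let $D\ge2$. Write the product as $\prod_{i=1}^DT(z_i)$, with $z_i=w_i\cdot x+b_i$.

*Frequency decomposition.* Fix a smooth, real, even function $\chi$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Define $\widehat T_0=\widehat T\chi$ and
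$$\widehat T_r(\xi)=\widehat T(\xi)\big(\chi(2^{-r}\xi)-\chi(2^{1-r}\xi)\big),\qquad r\ge1 .$$
Each $\widehat T_r$ is supported in $|\xi|\le2^{r+1}$. For $r\ge1$ it vanishes on $|\xi|<2^{r-1}$, and
$$\widehat T_r(\xi)=4^{-r}\,\widehat{T''}(\xi)\,\psi(2^{-r}\xi),\qquad\psi(\xi)=\frac{\chi(2\xi)-\chi(\xi)}{\xi^2}.\tag{4}$$
The function $\psi$ is smooth, with compact support away from zero. Since $T''$ is a finite measure, (4) gives
$$\|T_r\|_{L^1}\le C4^{-r},\qquad\|T_r\|_{L^\infty}\le C2^{-r}.$$
These bounds also hold for $r=0$. Thus
$$\prod_iT(z_i)=\sum_{r_1,\dots,r_D\ge0}\ \prod_iT_{r_i}(z_i),$$
and the terms with $\max_ir_i>J$ sum to at most $C2^{-J}$ in absolute value.

*One term.* Suppose $r_1=\max_ir_i\ge1$. Apply Fourier inversion to each factor, and substitute $\xi_1=\xi$ and $\xi_i=\tau_i\xi$ for $i\ge2$. This gives
$$\prod_iT_{r_i}(z_i)=\int_{\mathbb R^{D-1}}G_\tau\Big(z_1+\sum_{i\ge2}\tau_iz_i\Big)d\tau,$$
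where
$$\widehat G_\tau(\xi)=(2\pi)^{1-D}|\xi|^{D-1}\widehat T_{r_1}(\xi)\prod_{i\ge2}\widehat T_{r_i}(\tau_i\xi).$$
Each $G_\tau$ is a real Schwartz function. It vanishes unless $|\tau_i|\le4\cdot2^{r_i-r_1}$ for all $i\ge2$. In that case the direction $w_1+\sum\tau_iw_i$ has length at most $4D$.

By (4), $|\xi|^{D+1}\widehat T_{r_1}(\xi)$ is $2^{r_1(D-1)}\widehat{T''}(\xi)$ times a dilate of the fixed smooth function $|\xi|^{D+1}\psi(\xi)$. It is therefore the Fourier transform of a function with $L^1$ norm at most $C2^{r_1(D-1)}$. Each factor $\widehat T_{r_i}(\tau_i\xi)$ is the Fourier transform of a measure of total variation at most $C4^{-r_i}$. Convolving,
$$\|G_\tau'\|_{L^\infty}\le\|G_\tau''\|_{L^1}\le C\,2^{r_1(D-1)}\prod_{i\ge2}4^{-r_i}.$$
The relevant $\tau$ lie in a box of volume $C2^{-r_1(D-1)}\prod_{i\ge2}2^{r_i}$. By (1) and integration,
$$\prod_iT_{r_i}(z_i)\in\mathcal N\big(C\,2^{-(r_2+\dots+r_D)}\big).\tag{5}$$

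*Summation.* The term with all $r_i=0$ is an integral, against a measure of bounded mass, of cosines with frequency at most $2D$. It lies in $\mathcal N(C)$ by (1). For each value and position of the largest index, the bounds (5) sum to at most $C$ over the remaining indices. So the sum of all terms with $\max_ir_i\le J$ lies in $\mathcal N(C(J+1))$. Take $J=\lceil\log_2(2C/\eta)\rceil$, and approximate this sum by a finite network to within $\eta/2$. ∎

**Lemma 5.** *Fix $p\in\mathcal P_D$. For $B\ge2$, any task in $\mathcal T_B$ and $0<\eta\le\frac12$, there is a network $f$ with $\sup_{\mathcal X}|f-p\circ g|\le\eta$ and $\|f\|\le CB^D\log(B/\eta)$.*

*Proof.* Write $g$ with unit neurons and $\sum_{l\ge1}|a_l|\le2B$. Since $g(\mathcal X)\subset K$, we have $|a_0|\le CB$. Expanding $p\circ g$ gives a combination of products of at most $D$ unit neurons, whose coefficients have total length at most $CB^D$. Apply Lemma 4 to each product with accuracy $\eta/(CB^D)$. ∎

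The upper bound of Theorem 1 follows by taking $p$ to be a best approximant of degree $D$ and $\eta=\min(\epsilon-E_D,\frac12)$. ∎

## B Proof of Theorem 2

### B.1 Uniform convergence

Labels are bounded by $Y=\max_K|\Pi|$. For $M\ge1$, let $\mathcal F_M$ be the networks with $\|f\|\le M$ that have length at most $2Y+\max_{t\in K}|t|$ at some point of $\mathcal X$.

Each such network has a representation by unit neurons with $\sum_{l\ge0}|a_l|\le CM$. So the class is bounded by $CM$. By the contraction inequality for the ReLU, each coordinate has worst-case Rademacher complexity $\mathcal R_n\le CM/\sqrt n$. We use two consequences.

First, let $\rho(z,y)$ be a loss that is $\Lambda$-Lipschitz in $z$. The vector contraction inequality (Maurer, 2016) bounds the Rademacher complexity of the loss class by $\sqrt2\Lambda$ times the sum of the coordinate complexities. With symmetrization, this gives
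$$\mathbb E\sup_{f\in\mathcal F_M}\Big(\mathbb E_P\,\rho(f(x),y)-\frac1n\sum_i\rho(f(x_i),y_i)\Big)\le\frac{C\Lambda M}{\sqrt n}.\tag{6}$$

Second, we use Theorem 1 of Srebro et al. (2010). Consider a scalar class and a nonnegative loss with $H$-Lipschitz derivative, bounded by $b$ on the class. With probability at least $1-\gamma$, every function in the class satisfies
$$L\le\hat L+C\big(\sqrt{\hat L\Delta}+\Delta\big),\qquad \Delta=H\mathcal R_n^2\log^3n+\frac{b\log(1/\gamma)}n,$$
with an absolute constant $C$. Apply this to each coordinate with $H=2$, $b=CM^2$ and $\gamma=n^{-2}$. With probability at least $1-k/n^2$, all $f\in\mathcal F_M$ satisfy
$$L(f)\le\hat L(f)+C\Big(\sqrt{\hat L(f)\Delta_M}+\Delta_M\Big),\qquad\Delta_M=\frac{M^2\log^3n}n .\tag{7}$$

### B.2 Upper bounds

Comparison with the zero network gives $\hat L(\hat f_{\lambda_n})+\lambda_n\|\hat f_{\lambda_n}\|\le Y^2$. Hence $\hat f_{\lambda_n}\in\mathcal F_M$ with $M=C\sqrt n/\log^2n$, and $\Delta_M\le C/\log n$. On the event where (7) fails, the risk is at most $CM^2\le Cn$. Taking expectations, for every fixed network $f^\circ$,
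$$\mathbb E\,L(\hat f_{\lambda_n})\le\mathbb E\,\hat L(\hat f_{\lambda_n})+o(1)\le L(f^\circ)+\lambda_n\|f^\circ\|+o(1),\tag{8}$$
uniformly over tasks.

Apply Lemma 5 to a best approximant of degree $j$, with $\eta=1/B$. This gives a network $f^\circ$ with
$$\sup_{\mathcal X}|f^\circ-y|\le E_j+1/B,\qquad\lambda_n\|f^\circ\|\le CB^{j-\alpha}\log^3B=o(1).\tag{9}$$
Together, (8) and (9) give the upper bound $E_j^2+o(1)$ in part (a).

For part (b), compactness and continuity give $\gamma>0$ such that $|\Pi(z)-\Pi(t)|\le\zeta$ whenever $t\in K$ and $|z-t|<\gamma$. Let
$$\rho(z,y)=\min\big\{1,\ \mathrm{dist}(z,K\cap\Pi^{-1}(y))/\gamma\big\}.$$
This loss equals $1$ whenever $|\Pi(z)-y|>\zeta$, and $\hat f_{\rm base}$ has zero loss on the sample. Since $g$ is feasible, $\hat f_{\rm base}\in\mathcal F_B$. Part (b) follows from (6).

### B.3 The learned function and the lower bound

**Lemma 6.** *Fix $S$ and $\mu$ as in Appendix A.1. Let $q^*$ be the orthogonal projection of $(t,u)\mapsto\Pi(t)$ onto $\mathcal Q_j$ in $L^2(\mu)$, and let $e^2=\int|\Pi-q^*|^2d\mu$. On the hard task, uniformly over samples and $\lambda\ge0$,*
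$$L(\hat f_\lambda)=e^2+\mathbb E_P|\hat f_\lambda(x)-q^*(s(x))|^2+o(1).\tag{10}$$
*Moreover, $\mathbb E\,L(\hat f_{\lambda_n})\le e^2+o(1)$. In particular, $\hat f_{\lambda_n}-q^*\circ s\to0$ in mean square.*

*Proof.* The function that equals the label on the sample and zero elsewhere on the cube has norm at most $C\sqrt n\log^2B$, by Lemma 2 and (3). It has zero training loss, so the same bound holds for every $\|\hat f_\lambda\|$.

Since $\alpha<j+1$, Lemma 3 gives $q\in\mathcal Q_j$ with $\max_s|\mathbb E_{P_s}\hat f_\lambda-q(s)|=o(1)$. Expand $L(\hat f_\lambda)$ around $q^*\circ s$. By orthogonality, the cross term is
$$2\int\langle\Pi-q^*,\ q^*-\mathbb E_{P_s}\hat f_\lambda\rangle\,d\mu=2\int\langle\Pi-q^*,\ q-\mathbb E_{P_s}\hat f_\lambda\rangle\,d\mu=o(1).$$
This proves (10).

Next write $q^*(t,u)=p(t)+ua$. By Lemma 5 and (3), $p\circ g+g_0a$ is uniformly within $1/B$ of a network of norm at most $CB^j\log B$. Use this network as $f^\circ$ in (8). ∎

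Finally, take $S=S_0\times\{0\}$, with the measure from Lemma 1. Then $e=E$, so (10) gives $\inf_\lambda L(\hat f_\lambda)\ge E^2-o(1)$ for every sample. Let $B\to\infty$ and then $E\to E_j$. This completes the proof of Theorem 2. ∎

## C Proof of Theorem 3

Since $K$ is compact and contains no half-integer, the polynomial $p(t)=t$ shows that $E_j<\frac12$. Also $E_j>0$, because a polynomial cannot take two different constant values on two intervals.

### C.1 Upper bound in part (a)

Write $\hat f=\hat f_{\lambda_n}$, and take $f^\circ$ from (9). Set $r=y-\hat f$, $r^\circ=y-f^\circ$ and $E'=E_j+1/B$. Let $\hat{\mathbb E}$ denote the sample average.

For $0\le\tau\le1$, the network $(1-\tau)\hat f+\tau f^\circ$ has norm at most $\|\hat f\|+\tau\|f^\circ\|$. Comparing its objective with that of $\hat f$ and letting $\tau\downarrow0$ gives
$$2\,\hat{\mathbb E}\,r(r-r^\circ)\le\lambda_n\|f^\circ\|=o(1).$$
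Since $|r^\circ|\le E'$, we obtain $\hat{\mathbb E}r^2\le E'\,\hat{\mathbb E}|r|+o(1)$, that is,
$$\hat{\mathbb E}\big(|r|-E'/2\big)^2\le E'^2/4+o(1).$$

Fix $A\in(E_j,\frac12)$. By Markov's inequality, the fraction of examples with $|r|>A$ is at most $(E_j/(2A-E_j))^2+o(1)$.

Apply (6) to the loss that rises linearly from $0$ at $|r|=A$ to $1$ at $|r|=\frac12$ and is constant on either side. A rounding mistake requires $|r|\ge\frac12$, and $\hat f\in\mathcal F_M$ with $M=o(\sqrt n)$. Therefore, uniformly over tasks,
$$\mathbb E\,\mathrm{err}(\hat f)\le\Big(\frac{E_j}{2A-E_j}\Big)^2+o(1).$$
Let $B\to\infty$ and then $A\uparrow\frac12$.

### C.2 Lower bound in part (a)

Take $E>0$, $\mu_0$ and $p$ from Lemma 1. On $S_0$, write $\Pi(t)-p(t)=E\sigma(t)$ with $\sigma(t)=\pm1$. The function $\sigma$ is orthogonal to $\mathcal P_j$.

Choose $a\in(0,E)$ and $A>\frac12$ such that $E-a$ and $E-A$ are rational, and put
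$$\theta=\frac{a(E-a)}{a(E-a)+A(A-E)} .$$
Let $Z$ equal $A$ with probability $\theta$ and $a$ otherwise. Then $\mathbb E\,Z(E-Z)=0$.

Draw $t\sim\mu_0$ independently of $Z$, and set $u=\sigma(t)(E-Z)$. Build the hard task from the distribution $\mu$ of $(t,u)$. We have
$$\Pi(t)-p(t)-u=\sigma(t)Z .$$
This residual is orthogonal to $\mathcal P_j$ by independence. It is orthogonal to $u$ because $\mathbb E\,Z(E-Z)=0$. So the projection in Lemma 6 is $q^*(t,u)=p(t)+u$.

With probability $\theta$, the value $q^*(s(x))$ is at distance $A>\frac12$ from the label. Hence every network $f$ satisfies
$$\mathrm{err}(f)\ge\theta-\frac{\mathbb E_P|f-q^*\circ s|^2}{(A-\frac12)^2}.$$
By Lemma 6, the expectation of the last term tends to zero for $\hat f_{\lambda_n}$. By (10), the same holds for any choice of $\lambda$ with expected risk at most $e^2+o(1)$.

The lower limit of the worst-case error is therefore at least $\theta$. As $a\to E/2$ and $A\downarrow\frac12$,
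$$\theta\to\frac{E^2/4}{E^2/4+\frac12(\frac12-E)}=\Big(\frac E{1-E}\Big)^2 .$$
Letting $E\to E_j$ proves part (a).

### C.3 Part (b)

Choose distinct rational points $t_1,\dots,t_{j+1}\in K$ with a common label $y'$, and a rational point $t_0\in K$ with a different label $y''$. Build the hard task on these points, with $u=0$. Give $t_0$ probability $\kappa=(\log B)^{-8}$, and divide the remaining probability equally.

With probability $1-o(1)$, at most $2\kappa n$ examples have state $t_0$. Apply Lemma 2 to the function that equals $y''-y'$ on those examples and zero elsewhere, and add the constant $y'$. This gives an interpolant of norm at most $M=C\sqrt{\kappa n}\log^2B$.

Comparing with this interpolant, and with the constant $y'$, gives $\|\hat f_\lambda\|\le M$ and $\hat L(\hat f_\lambda)\le C\kappa$ for all $\lambda\ge0$. By (7), with probability $1-o(1)$ and simultaneously for all $\lambda$,
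$$L(\hat f_\lambda)\le C\kappa\log^7B=o(1).\tag{11}$$

On this event, the conditional means of $\hat f_\lambda$ at $t_1,\dots,t_{j+1}$ are $y'+o(1)$. By Lemma 3, all $j+2$ conditional means agree with a polynomial of degree at most $j$, up to $o(1)$. Lagrange interpolation shows that the conditional mean at $t_0$ is also $y'+o(1)$.

Conditionally on state $t_0$, let $W=|\hat f_\lambda(x)-y''|$. For large $B$ we have $\mathbb EW\ge\frac34$, while (11) gives $\mathbb EW^2\le C\log^7B$. By Cauchy–Schwarz,
$$\tfrac14\le\mathbb E\big[W\mathbf 1_{W>1/2}\big]\le\big(C\log^7B\cdot\Pr(W>\tfrac12)\big)^{1/2}.$$
Thus $\mathrm{err}(\hat f_\lambda)\ge c\kappa/\log^7B=c(\log B)^{-15}$ for all $\lambda$. ∎

## D The staircase denoiser

All constants in this appendix are absolute. Put $\tau=j\delta/N$.

### D.1 Upper bounds in Proposition 1

The polynomial $p(t)=t$ has error $(1-\delta)/2$. This error is attained with alternating signs at the $2N$ endpoints of $K$. A strictly better polynomial would differ from $t$ by a nonzero polynomial with at least $2N-1$ zeros. Hence $E_j=(1-\delta)/2$ for $1\le j\le2N-2$.

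For an integer $r\ge1$, convolve $\Pi$ with $r$ copies of the uniform density on $[-\delta/(2r),\delta/(2r)]$. The result equals $\Pi$ on $K$, and its $r$-th derivative is bounded by $(2r/\delta)^r$.

By Jackson's theorem (Cheney, 1966), a function on $[-1,1]$ whose $r$-th derivative is bounded by $1$ is within $(\pi/j)^r$ of $\mathcal P_j$ when $j\ge2r$. Rescaling from an interval of length $N$ gives $E_j\le(\pi r/\tau)^r$. Taking $r=\lfloor\tau/(2\pi)\rfloor$ gives $E_j\le2^{-r}$, a bound that also holds when $r=0$.

### D.2 Lower bounds in Proposition 1

Let $p$ be a best approximant of degree $j$. Put $R=\lfloor N/2\rfloor\ge N/3$, $z_0=R+\frac12$ and $F(z)=p(z_0+z)-z_0-z$. Then $|F|\le1$ on
$$K'=\{x\in[-R,R]:\mathrm{dist}(x,\mathbb Z)\ge\delta/2\}.$$
We first show that
$$|F(z)|\le\exp\big(36j(|z|+\delta)/N\big)\qquad\text{for all }z\in\mathbb C.\tag{12}$$

*Large $z$.* The set $K'$ fills at least half of $[-R,R]$. Remez's inequality gives $|F|\le8^j$ on that interval, and Bernstein's growth inequality then gives $|F(z)|\le8^j(1+2|z|/R)^j$ (see Borwein and Erdélyi, 1995). So $\log|F(z)|\le4j|z|/R$ for $|z|\ge R$, which proves (12) there.

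*Small $z$.* Let $\Gamma(w)=\log|w+\sqrt{w^2-1}|\ge0$ be the Green function of the complement of $[-1,1]$. For $a\ge1$, the maximum principle on that complement gives $0\le\Gamma(aw)-\Gamma(w)\le\Gamma(a)$. Define
$$V(z)=\frac1\pi\,\Gamma\Big(\frac{\cos\pi z}{\cos(\pi\delta/2)}\Big).$$
This function is continuous, and it is harmonic on $\{|z|<R\}\setminus K'$. Since $\Gamma(\cos\pi z)=\pi|\mathrm{Im}\,z|$ and $\Gamma(\sec(\pi\delta/2))=\int_0^{\pi\delta/2}\sec\phi\,d\phi\le\pi\delta$, we have
$$|\mathrm{Im}\,z|\le V(z)\le|\mathrm{Im}\,z|+\delta .$$

Set $U(z)=4j\big(\mathrm{Re}(z^2)/R^2+2V(z)/R\big)$. On $K'$ we have $U\ge0\ge\log|F|$. On $|z|=R$, with $v=|\mathrm{Im}\,z|/R\le1$, we have
$$U\ge4j(1-2v^2+2v)\ge4j\ge\log|F|.$$
The maximum principle gives $\log|F|\le U\le12j(|z|+\delta)/R$ throughout the disc. This proves (12).

*The linear bound.* Suppose $\tau\le1$. Cauchy's estimate on discs of radius $N/j$, together with (12), gives $|F'|\le Cj/N$ on $[-\delta/2,\delta/2]$. Hence
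$$1-\delta-2E_j\le F(\delta/2)-F(-\delta/2)\le C\tau .$$
For $\tau>1$ the claimed bound is trivial.

*The exponential bound.* Let $H(z)=p(z_0+z)-R$. Then $|H|\le E_j$ on $[-\delta,-\delta/2]$, and $|H(\delta/2)|\ge\frac12$. By (12), $|H|\le3e^{108\tau}$ on $|z|\le2\delta$.

Apply the two-constants theorem (Ransford, 1995) to this disc slit along $[-\delta,-\delta/2]$. It gives
$$\tfrac12\le E_j^{\vartheta}\,(3e^{108\tau})^{1-\vartheta},$$
where $\vartheta>0$ is the harmonic measure of the slit seen from $\delta/2$. By scaling, $\vartheta$ is an absolute constant. Thus $E_j\ge ce^{-C\tau}$.

If $E_j\le\epsilon\le\frac18$, the linear bound forces $\tau\ge c$, and the exponential bound forces $\tau\ge c\log(1/\epsilon)-C$. Together they give $\tau\ge c'\log(1/\epsilon)$. With Appendix D.1, this proves Proposition 1. ∎

### D.3 One-dimensional inputs

We verify the claim in Section 3.1, which is a form of the univariate depth saturation of Nakhleh and Nowak (2026).

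Choose a smooth $\Phi$ equal to $\Pi$ on $K$, with $\Phi'$ compactly supported and $\Lambda=\int|\Phi''|\le CN/\delta$. Let $\Psi(t)=\int_{-\infty}^t|\Phi''|$. A univariate network of norm at most $B$ has a representation $g$ with $\sup|g'|\le2B$ and $\mathrm{Var}\,g'\le2B$ on $[-1,1]$. Integration by parts gives
$$\int_{-1}^1|\Phi''(g)|\,g'^2=\int_{-1}^1(\Psi\circ g)'g'\le6\Lambda B .$$
So the derivative $\Phi'(g)g'$ has supremum at most $2\Lambda B$ and variation at most $8\Lambda B$. By (1), $\Phi\circ g\in\mathcal N(CNB/\delta)$, and $\Phi\circ g=\Pi\circ g$ on $\mathcal X$. ∎
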